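# A Short Proof of the Scenario-Tree Optimal-Value Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keutchayan, Munger and Gendreau bounded the optimal-value error of a scenario-tree approximation by a weighted sum of node discretization errors. We prove their bound, together with their error decomposition, from a single cancellation in a finite sum. The argument covers any finite tree with positive weights, normalized or not, provided that the recourse functions are finite and that both problems have optimal policies. It also gives a sharper statement: the error lies between two signed sums of discretization errors, one for each optimal policy. The mixtures of the two policies that appear in the original bound are not needed. The approach adapts value-difference arguments known for Markov decision processes.

**Keywords.** Multistage stochastic programming, scenario trees, optimal-value error.

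## 1 Introduction

A multistage stochastic program is commonly solved by replacing each conditional expectation with a finite weighted sum. The resulting problem is posed on a scenario tree, and its optimal value serves as an estimate of the true one; see Birge and Louveaux [2] for background. The error of this estimate has been studied by Pennanen [11] through epi-convergence, by Shapiro [13] for Monte Carlo sampling, and by Heitsch et al. [6] and Pflug and Pichler [12] through distances between processes.

Keutchayan, Munger and Gendreau [9, 10] related the error to what happens at the individual nodes. They decomposed it into optimization errors and discretization errors [9, Theorem 3.5]. Their main theorem bounds it by discretization errors alone [9, Theorem 4.3]. The proof of the bound is separate from that of the decomposition. It introduces two families of subtree errors and compares them by a sign analysis at every node. It then derives a recursive inequality, which is solved by a lemma on tree recurrences. Since every stage contributes a choice between the two optimal policies, the bound at a stage-$t$ node is a maximum over $2^{t+1}$ mixed policies. Our numbering and comparisons refer to the report [9]; we have not examined the proofs in the later journal version [10].

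We show that none of these intermediate steps is needed, and that the existence and finiteness of the quantities involved suffice. The decomposition holds for *every* feasible policy, because its terms cancel in pairs. The optimization errors in it are never positive, and they vanish for the true optimal policy. Applying the identity to each of the two optimal policies therefore bounds the error from both sides. The two problems are compared only once, for the whole tree, so the policies are never mixed.

Both ideas have precedents for Markov decision processes. Our identity is a scenario-tree form of the extended value difference lemma of Cai et al. [4, Lemma 4.2] and Efroni et al. [5, Lemma 1], which goes back to Kearns and Singh [8] and Kakade and Langford [7]. The closest antecedent of our two-sided estimate is Azar et al. [1, Lemma 2]. For finite discounted processes, they bound the error by propagating one-step errors in the true value function along the true and the empirical optimal policies. Bruneel et al. [3, Proposition 2] recently used a telescoping sum on scenario trees, with deterministic constraints and a fixed probability measure, where no discretization error arises. These results concern probability kernels, whereas the weights in [9] need not sum to one, and we invoke none of them. Our contribution is to show that this kind of argument reduces both theorems of [9], in their full generality, to one rearrangement of a finite sum.

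Section 2 sets up the two problems. Section 3 proves the decomposition, Section 4 deduces the bound, and Section 5 concludes.

## 2 Preliminaries

The setting is that of [9], with lighter notation. The stages are $0,\dots,T$, with $T\ge1$. We write $y_{..t}=(y_0,\dots,y_t)$ and $\xi_{..t}=(\xi_1,\dots,\xi_t)$, and we omit empty arguments at stage $0$.

### 2.1 The stochastic programming problem

Let $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ be a stochastic process. At stage $t$, having observed $\xi_{..t}$, one chooses $y_t$ in a feasible set $Y_t(y_{..t-1};\xi_{..t})$. The goal is to maximize the expectation of a revenue $q(y_{..T};\xi_{..T})$. The *recourse functions* $V_t$ and the *expected recourse functions* $U_t$ are defined by $U_T=q$ and

$$V_t(y_{..t-1};\xi_{..t})=\sup_{y_t\in Y_t(y_{..t-1};\xi_{..t})}U_t(y_{..t};\xi_{..t}),\qquad 0\le t\le T,\tag{1}$$

$$U_t(y_{..t};\xi_{..t})=\mathbb E\big[V_{t+1}(y_{..t};\boldsymbol\xi_{..t+1})\,\big|\,\boldsymbol\xi_{..t}=\xi_{..t}\big],\qquad 0\le t<T.\tag{2}$$

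The optimal value is $v^*=V_0$.

**Condition 1.** For all histories in the support of the process and all feasible decisions, the quantities (1) and (2) are well defined and finite, and the supremum in (1) is attained.

### 2.2 Decision policies

A *policy* $x=(x_0,\dots,x_T)$ assigns a decision $x_t(y_{..t-1};\xi_{..t})\in Y_t(y_{..t-1};\xi_{..t})$ to each history $\xi_{..t}$ and each feasible past $y_{..t-1}$. We fix an optimal policy $x^*$, that is, one whose decisions attain the suprema in (1).

### 2.3 The scenario tree

Consider a finite tree with node set $\mathcal N$ and root $n_0$, whose leaves all have depth $T$. A node $n$ has stage $t(n)$, set of children $C(n)$ and, unless it is the root, parent $a(n)$. The set of leaves is $\mathcal N_T$.

Each node $n\neq n_0$ carries a weight $w^n>0$ and a point $\zeta^n$ in the conditional support of $\boldsymbol\xi_{t(n)}$ given the points of its ancestors. The sequence of points on the path to $n$ is denoted by $\zeta^{..n}$. Sibling weights need not sum to one. The *absolute weights* are

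$$W^{n_0}=1,\qquad W^m=W^{a(m)}w^m\quad(m\ne n_0).\tag{3}$$

A *tree policy* is a policy that is specified only for the histories $\zeta^{..n}$. In particular, $x^*$ restricts to a tree policy. A tree policy $x$ generates the decisions $y^n=x_{t(n)}(y^{..a(n)};\zeta^{..n})$, where $y^{..n}$ lists the decisions from the root to $n$. For a node $n$ of stage $t$, put

$$V^n(x)=V_t(y^{..a(n)};\zeta^{..n}),\qquad U^n(x)=U_t(y^{..n};\zeta^{..n}).$$

These are the values in the *true* problem just before and just after the decision at $n$. Note that $V^{n_0}(x)=v^*$. Since $U_T=q$, the objective of the approximate problem is

$$\widehat Q(x)=\sum_{n\in\mathcal N_T}W^n q(y^{..n};\zeta^{..n})=\sum_{n\in\mathcal N_T}W^nU^n(x).\tag{4}$$

**Condition 2.** Some tree policy $\widehat x$ maximizes $\widehat Q$.

We fix such a policy and write $\widehat v=\widehat Q(\widehat x)$. The *optimal-value error* is $\widehat v-v^*$. Conditions 1 and 2 are assumed from now on.

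**Remark 2.1 (Correspondence with [9]).** Our two conditions say only that the objects in the theorems of [9] exist. The compactness, recourse, semicontinuity and integrability assumptions made there serve to guarantee this, and have no further role.

In [9], $Q_t(x;\xi_{..t})$ denotes the conditional expected revenue of a policy $x$. Following $x^*$ solves (1)–(2), so in that notation

$$V^n(x)=Q_t(x_{..t-1},x^*_{t..};\zeta^{..n}),\qquad U^n(x)=Q_t(x_{..t},x^*_{t+1..};\zeta^{..n}).$$

The policy $\widehat x$ is specified in [9] by requiring that, at every stage-$t$ node, $(x_{..t-1},\widehat x_{t..})$ be at least as good on the subtree as $(x_{..t},\widehat x_{t+1..})$, for all $x$. Summing these inequalities with the weights $W^n$ gives $\widehat Q(x_{..t},\widehat x_{t+1..})\le\widehat Q(x_{..t-1},\widehat x_{t..})$. Chaining them for $t=T,\dots,0$ shows that this policy satisfies Condition 2.

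## 3 Decomposition of the optimal-value error

We use the node errors of [9, Definitions 3.1 and 3.2], but we define the optimization error for an arbitrary tree policy $x$ and include the leaves.

**Definition 3.1 (Node errors).** The *optimization error* and the *discretization error* at node $n$ are

$$\mathrm E^n_{\rm opt}(x)=U^n(x)-V^n(x),\qquad n\in\mathcal N,$$

$$\mathrm E^n_{\rm disc}(x)=\sum_{m\in C(n)}w^mV^m(x)-U^n(x),\qquad n\in\mathcal N\setminus\mathcal N_T.$$

Both depend on $x$ only through $x_{..t(n)}$. The *total discretization error* is

$$D(x)=\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\,\mathrm E^n_{\rm disc}(x).$$

By (1) and the choice of $x^*$, every node satisfies

$$\mathrm E^n_{\rm opt}(x)\le0\qquad\text{and}\qquad\mathrm E^n_{\rm opt}(x^*)=0.\tag{5}$$

**Theorem 3.2.** *Under Conditions 1 and 2, every tree policy $x$ satisfies*

$$\widehat Q(x)-v^*=D(x)+\sum_{n\in\mathcal N}W^n\,\mathrm E^n_{\rm opt}(x).\tag{6}$$

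*Proof.* We drop the argument $x$. Each node other than the root is the child of exactly one node, so by (3) the right-hand side equals

$$\Big(\sum_{m\ne n_0}W^mV^m-\sum_{n\notin\mathcal N_T}W^nU^n\Big)+\sum_{n\in\mathcal N}W^n(U^n-V^n)=\sum_{n\in\mathcal N_T}W^nU^n-V^{n_0}.$$

By (4), this is $\widehat Q(x)-v^*$. ∎

The decomposition in [9, Theorem 3.5] is the case $x=\widehat x$ with the leaf terms omitted. Those terms are indeed zero. Replacing $\widehat x_T$ by $x^*_T$ increases $\widehat Q$ by $-\sum_{n\in\mathcal N_T}W^n\mathrm E^n_{\rm opt}(\widehat x)$. This sum of nonnegative terms must vanish, because $\widehat x$ is a maximizer.

## 4 Upper bound on the optimal-value error

We now prove the main theorem. The inequality between the first and last members of (8) is [9, Theorem 4.3].

**Theorem 4.1.** *Under Conditions 1 and 2,*

$$D(x^*)\le\widehat v-v^*\le D(\widehat x).\tag{7}$$

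*Consequently,*

$$|\widehat v-v^*|\le\max_{x\in\{x^*,\widehat x\}}\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n|\mathrm E^n_{\rm disc}(x)|\le\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\max_{u\in\prod_{i=0}^{t(n)}\{\widehat x_i,x_i^*\}}|\mathrm E^n_{\rm disc}(u)|.\tag{8}$$

*Proof.* By (5) and (6), we have $\widehat Q(x)-v^*\le D(x)$ for every tree policy $x$, with equality for $x^*$. Since $\widehat x$ maximizes $\widehat Q$,

$$D(x^*)=\widehat Q(x^*)-v^*\le\widehat Q(\widehat x)-v^*\le D(\widehat x).$$

This is (7), and the triangle inequality gives the first inequality in (8). The second holds because $x^*_{..t(n)}$ and $\widehat x_{..t(n)}$ are both among the choices of $u$. ∎

The mixed policies can enlarge the bound by an arbitrary factor, as the next example shows.

**Example 4.2.** Take $T=2$, with $y_0,y_1\in\{0,1\}$ and $y_2=0$. Let $\boldsymbol\xi_1=0$, and let $\boldsymbol\xi_2=\pm1$ with equal probabilities. For $M\ge3$, set

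$$q=-y_0-y_1+b(y_0,y_1)\,\xi_2,\qquad b(y_0,y_1)=y_0\big(3y_1-M(1-y_1)\big).$$

The tree is the single scenario $(0,1)$ with unit weights. The discretization error is $0$ at the root and $b(y_0,y_1)$ at the stage-$1$ node.

The policy $x^*$ always chooses $0$, and $v^*=0$. The policy $\widehat x$ generates $(y_0,y_1)=(1,1)$, and $\widehat v=1$. Thus (7) reads $0\le1\le3$, and the middle member of (8) equals $3$. The mixed policy $(\widehat x_0,x_1^*)$ generates $(1,0)$, so the last member of (8) equals $M$.

### Worst-case integration errors

Let $n$ be a node of stage $t<T$. For a function $f$ that is integrable under the conditional law of $\boldsymbol\xi_{t+1}$ given $\zeta^{..n}$, define the *integration error*

$$\mathcal E^n(f)=\sum_{m\in C(n)}w^mf(\zeta^m)-\mathbb E\big[f(\boldsymbol\xi_{t+1})\,\big|\,\boldsymbol\xi_{..t}=\zeta^{..n}\big].$$

For a tree policy $x$ generating the decisions $y^{..n}$, let $f^n_x(\xi_{t+1})=V_{t+1}(y^{..n};\zeta^{..n},\xi_{t+1})$.

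**Corollary 4.3.** *Assume Conditions 1 and 2. For each $n\notin\mathcal N_T$, let $\mathcal G^n$ be a set of such integrable functions that contains $f^n_{x^*}$ and $f^n_{\widehat x}$. Then*

$$|\widehat v-v^*|\le\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\sup_{f\in\mathcal G^n}|\mathcal E^n(f)|.$$

*Proof.* By (2), $\mathrm E^n_{\rm disc}(x)=\mathcal E^n(f^n_x)$. Apply the first inequality in (8). ∎

This contains [9, Corollary 4.5], where $\mathcal G^n$ must include the functions associated with all the mixed policies.

## 5 Conclusion

The decomposition and the bound of Keutchayan, Munger and Gendreau both follow from identity (6). The optimization errors in that identity never have to be estimated, since their sign is enough. Whenever the recourse functions are finite and optimal policies exist, the optimal-value error lies between the total discretization errors of the two optimal policies. In particular, a function class used to certify a tree need contain only two recourse functions at each node.
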